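# Exact comparison of evidential clusterings by the Rand index: tight doubly exponential bounds under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we determine how fast the lower and upper expectations of the distributional Rand distance of Campagner, Ciucci and Denœux can be computed exactly. Let $N$ be the input length and $k$ the number of clusters. Assuming the Exponential Time Hypothesis (ETH), the optimal running time is $N^{\Theta(4^k)}$ for two evidential clusterings. Against a hard ground truth with a fixed number of classes it is $N^{\Theta(2^k)}$, with one exception: for at most two classes, the upper expectation takes time $N^{\Theta(k)}$. By contrast, two rough or two fuzzy clusterings can be compared in time $N^{O(k^2)}$. The lower bounds need only two focal sets per mass function. We also show that, for unbounded $k$, a single ambiguous object makes both expectations #P-hard. These results concern exact computation and do not exclude additive approximation by sampling.

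*Key words:* Soft clustering, Evidential clustering, Rand index, Computational complexity, Lower bounds

## 1. Introduction

An evidential clustering [8] attaches to each object a mass function on a set of $k$ clusters. It can express *conflict*, as fuzzy clustering does, and *ambiguity*, as rough clustering does. Campagner, Ciucci and Denœux [2] extend any distance between hard clusterings to a *distributional measure* between evidential clusterings, and summarize it by a lower and an upper expectation.

For fuzzy clusterings and the Rand index, these expectations can be computed in quadratic time [2, Proposition 3.3]. The authors ask whether this result extends to evidential clustering, and they leave the general complexity of the two expectations open [2, Sections 3.2 and 6].

The number of clusters is usually small, so the natural question is how the cost depends on it. For fixed $k$, a simple dynamic program runs in polynomial time. However, it keeps one counter for each pair of focal sets, so the degree of the polynomial is of order $4^k$. Since the Rand index depends only on a $k\times k$ contingency table, one might expect a degree polynomial in $k$ to suffice.

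We provide three contributions. First, we prove that under ETH the dynamic program has optimal degree up to a constant factor. This degree is $\Theta(4^k)$ for two evidential clusterings, and $\Theta(2^k)$ against a hard ground truth with a fixed number $c\ge3$ of classes. Second, we show that the threshold of three classes is real: for $c\le 2$ the optimal degree under ETH remains $\Theta(2^k)$ for the lower expectation, but drops to $\Theta(k)$ for the upper one. Finally, we prove #P-hardness with a single ambiguous object and unbounded $k$. This answers the question about Proposition 3.3 negatively, unless $\mathrm{FP}=\#\mathrm P$. We also obtain lower bounds for the variation of information and for possibilistic clusterings.

Section 2 gives the background and Section 3 the algorithms. Section 4 contains the main construction, from which the lower bounds are derived in Section 5. Section 6 concludes.

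## 2. Background and Related Work

We recall distributional measures in Section 2.1, specify the computational problems in Section 2.2, and discuss earlier work in Section 2.3.

### 2.1. Distributional Measures

Let $X$ be a set of $n$ objects and let $[k]=\{1,\dots,k\}$. A *hard clustering* is a map $C:X\to[k]$. As in the examples of [2], clusters may be empty; this never happens in the instances built for our lower bounds. A *rough clustering* $R$ assigns a nonempty set $R(x)\subseteq[k]$ to each object, and $C$ is *compatible* with $R$ if $C(x)\in R(x)$ for all $x$.

An *evidential clustering* $M=\{m_x\}_{x\in X}$ assigns to each object a probability distribution $m_x$ on the nonempty subsets of $[k]$. Sets of positive mass are called *focal*. An object is *ambiguous* if one of its focal sets is not a singleton. The clustering is *fuzzy* if no object is ambiguous, and *possibilistic* if the focal sets of each object are nested. Throughout, $M$ is represented, as in [2, Eq. (1)], by the random rough clustering with law

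$$m_M(R)=\prod_{x\in X}m_x(R(x)).\tag{1}$$

Let $d$ be a distance between hard clusterings. We write $d^l(R_1,R_2)$ and $d^u(R_1,R_2)$ for the minimum and maximum of $d(C_1,C_2)$ over $C_1,C_2$ compatible with $R_1,R_2$. The lower and upper expectations are

$$\underline{\mathbb E}(d_M)=\mathbb E\,d^l(R_1,R_2),\qquad \overline{\mathbb E}(d_M)=\mathbb E\,d^u(R_1,R_2),$$

where $R_1\sim m_{M_1}$ and $R_2\sim m_{M_2}$ are independent. When $M_2$ is hard, we call it the *ground truth* and call its $c$ clusters *classes*. In this case the two expectations equal the transport-theoretic measures of [3], by [2, Theorem 3.6].

If $T$ is the contingency table of $C_1,C_2$, both base measures considered here have the form

$$Z\,d(C_1,C_2)=\sum_i h(T_{i\cdot})+\sum_j h(T_{\cdot j})-2\sum_{i,j}h(T_{ij}).\tag{2}$$

The *Rand distance* $1-\mathsf{Rand}$ has $h(u)=u^2$ and $Z=n^2$. The *variation of information* VI has $h(u)=u\ln u$ and $Z=n$.

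The *type* of $x$ is the pair $(R_1(x),R_2(x))$. The values $d^l$ and $d^u$ depend only on the *count vector* $a$, which lists the number of objects of each type, so we also write $d^l(a)$ and $d^u(a)$. For a vector $v$, we write $|v|$ for its Euclidean norm and $v(S)=\sum_{i\in S}v_i$.

### 2.2. Computational Problems

The input lists the focal sets of each object, with rational masses in binary, and a precision $b$ in unary. Its length is $N$. The output is the required expectation within $2^{-b}$. For the Rand distance this is equivalent to exact computation, because the answer is a rational number with a known denominator of $O(N)$ bits.

For fixed $k$ (and $c$), the *exponent* of such a problem is the infimum of the numbers $g$ for which it has a deterministic algorithm running in time $O(N^g)$. The algorithm and the implied constant may depend arbitrarily on $k$ and $c$.

ETH [12] states that, for some $\varepsilon>0$, satisfiability of 3-CNF formulas with $p$ variables cannot be decided in time $O(2^{\varepsilon p})$. We use it through the problem $\mathrm{CSP}(H)$, where $H$ is a fixed graph. An instance has disjoint domains $V_i$, one per vertex, of total size $\nu$, and a relation $E_{ij}\subseteq V_i\times V_j$ for each edge. It asks for one value per vertex such that all relations hold. The hardness results that we need are in Appendix A.

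### 2.3. Related Work

The closest results are those of [2]: an enumeration bound exponential in the number of ambiguous objects (Theorem 3.3), NP-hardness for rough clusterings and a general base measure (Theorem 3.4), and the algorithm for fuzzy clusterings. Liu et al. [13] prove NP-hardness of minimizing the Rand distance under a different constraint, namely prescribed cluster sizes. We know of no earlier lower bound for the two expectations with a fixed number of clusters.

Several of our tools are known. Greedy optimization along an ordering goes back to Edmonds [10], and reduction by interpolation to Valiant [18]. Coefficients of products of linear forms are, up to normalization, low-rank permanents; see [1] for an algorithm and [6] for lower bounds on permanents under other parameters. We use the hardness of these coefficients only as a tool, and derive it with the standard device of encoding values by integers with distinct sums. Theorem 3.1 combines a min–max formula from the theory of decreasing minimization (see [11]) with the chain decomposition of supermodular maxima used by Dütting, Feldman and Molina [9, Section 3.2].

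The main new ingredient is the construction in Sections 4.2 and 4.3, which makes the Rand distance test exponentially many counters at once.

## 3. Exact Algorithms

We begin with the dynamic program mentioned in the introduction.

**Proposition 3.1.** *For the Rand distance and VI, both expectations have exponent $O(4^k)$ for two evidential clusterings, $O(c2^k)$ against a ground truth with $c$ classes, and $O(k^2)$ for two rough or two fuzzy clusterings.*

*Proof.* Let $D$ be the number of possible types. The count vector is a sum of $n$ independent unit vectors, so its law is obtained by $n$ convolutions on at most $(n+1)^D$ states. For each count vector, we list the attainable contingency tables by adding one object at a time. There are at most $(n+1)^{k^2}$ tables, or $(n+1)^{ck}$ against a ground truth. All numbers have polynomial length.

We have $D\le4^k$ in general, $D\le c2^k$ against a ground truth, and $D\le k^2$ for fuzzy clusterings. For rough clusterings only one count vector occurs. □

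In one case most of the counters can be avoided.

**Theorem 3.1.** *Against a ground truth with at most two classes, the upper expectation of the Rand distance can be computed in time $2^{k+1}k!\,N^{O(k)}$.*

*Proof.* Let $X_1,X_2$ be the classes, with $X_2$ possibly empty, and put $v_i=T_{i1}-T_{i2}$. By (2),

$$n^2d=|X_1|^2+|X_2|^2-|v|^2 .$$

Fix a rough clustering $R$ and a compatible $C$ that minimizes $|v|^2$. Define

$$p(S)=|\{x\in X_1:R(x)\subseteq S\}|-|\{x\in X_2:R(x)\cap S\ne\emptyset\}| .$$

This function is supermodular, since the contribution of each object is. Also $v(S)\ge p(S)$ for all $S$. We claim that, for every integer $\beta$,

$$\sum_i(v_i-\beta)^+=\max_{S\subseteq[k]}\big(p(S)-\beta|S|\big).\tag{3}$$

The inequality $\ge$ follows from $v(S)\ge p(S)$. For the converse, draw an arc $i\to i'$ if reassigning one object lowers $v_i$ and raises $v_{i'}$ by one. Such an object is either in $X_1$ and placed in $i$, or in $X_2$ and placed in $i'$. Thus the arcs of a simple path use distinct objects.

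Let $S$ be the set of clusters reachable from $\{i:v_i>\beta\}$. Every $i'\in S$ has $v_{i'}\ge\beta$, since otherwise reassigning along a path would lower $|v|^2$. Hence the left side of (3) equals $v(S)-\beta|S|$. No arc leaves $S$, so $v(S)=p(S)$. This proves (3).

For integers $|v_i|\le n$ we have

$$v_i^2=(1-2n)v_i+n-n^2+2\sum_{\beta=1-n}^{n}(v_i-\beta)^+,$$

and $\sum_iv_i=|X_1|-|X_2|$ is fixed. It therefore suffices to compute $\mathbb E\max_Sf(S)$ for the $2n$ supermodular functions $f(S)=p(S)-\beta|S|$.

Let $S^*$ maximize $f$, and put $U_\theta=\{S:f(S)\ge\theta\}$ for $\theta\le f(S^*)$. By supermodularity, $f(S\cup S^*)\ge f(S)$. So $\varphi(S)=S\cup S^*$ is an order-preserving map of $U_\theta$ into itself, with $S\subseteq\varphi(S)\supseteq S^*$. A poset admitting such a map has a contractible order complex [16, Section 1.5]. Its Euler characteristic is thus one, that is, $\sum_{\mathcal C\subseteq U_\theta}(-1)^{|\mathcal C|-1}=1$, where $\mathcal C$ ranges over nonempty chains. Summing over the integer levels $\theta$ gives

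$$\max_Sf(S)=\sum_{\mathcal C}(-1)^{|\mathcal C|-1}\min_{S\in\mathcal C}f(S),$$

where $\mathcal C$ now ranges over all nonempty chains of subsets of $[k]$.

There are at most $2^{k+1}k!$ chains. For each one, $(p(S))_{S\in\mathcal C}$ is a sum of $n$ independent vectors in $\{-1,0,1\}^{\mathcal C}$. Its law is obtained by convolution on at most $(2n+1)^{k+1}$ states. □

## 4. A General Construction for Lower Bounds

Our reductions use two nearly identical instances whose distances differ only when the random count vector takes one prescribed value. Section 4.1 explains why this yields hardness. Sections 4.2 and 4.3 construct such instances with exponentially many random counts.

### 4.1. Detectors

Let $d^\bullet$ be $d^l$ or $d^u$. When there is no ground truth, put $c=k$.

**Definition 4.1.** A *detector* for $d^\bullet$ consists of a set $\mathcal T$ of types, subsets $\mathcal B_1,\dots,\mathcal B_\ell\subseteq\mathcal T$, a positive integer $\lambda$ and, for every integer $\mu\ge1$, two count vectors $a,a'$. These have the same number $n$ of objects, and at least $\mu$ objects of each type in $\mathcal T$.

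Call $e\in\lambda\mathbb Z^{\mathcal T}$ *admissible* if $\|e\|_1\le\mu$, $e(\mathcal T)=0$ and $e(\mathcal B_j)=0$ for all $j$. We require that, for all admissible $e$,

$$d^\bullet(a'+e)-d^\bullet(a+e)=\begin{cases}J&\text{if }e=0,\\0&\text{otherwise,}\end{cases}\tag{4}$$

where $|J|\ge1/(2n^2)$. We also require that $a,a'$, written in unary, and $b$ bits of $J$ be computable in time $(\mu+\lambda+k+c+b)^{O(1)}$.

The last requirement will be evident in each construction.

**Example 4.1.** Take the Rand distance and a ground truth with any number of classes, and let $L=\mu+2$. Class 1 has $L$ objects with focal set $\{i\}$ for each $i<k$, and $L-1$ objects with focal set $\{k\}$. It has one more object, whose focal set is $[k-1]$ in $a$ and $[k]$ in $a'$. Every other class has one object with focal set $\{i\}$ for each $i\in[k]$. Let $\mathcal T=\{(\{i\},\{1\}):i<k\}$, $\ell=0$ and $\lambda=1$.

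If $y_i$ counts the objects of class 1 in cluster $i$, then $n^2d=\text{const}-|y|^2$. So $d^u$ is attained by placing the extra object in the smallest available cluster. If $e=0$, cluster $k$ is strictly smallest, and $J=2/n^2$. If $e\ne0$, some cluster $i<k$ has at most $L-1$ objects of class 1, so allowing cluster $k$ changes nothing. This is a detector for $d^u$. Replacing $L-1$ by $L+1$ gives a detector for $d^l$ in the same way.

Two distinct types are *adjacent* if they agree in one component.

**Lemma 4.1.** *Fix a detector. Let $q$ be even, let $\zeta=\exp(2\pi\mathrm i/q)$, and let $P$ be a product of $m$ factors $z_i-\zeta^rz_j$, where $i,j\in\mathcal T$ are adjacent and $r\in\mathbb Z_q$. Put $s=m+q+b+\lambda+k+c+\ell$.*

*Any coefficient of $P$ can be computed within $2^{-b}$ in time $s^{O(\ell+1)}$, using an oracle for $\mathbb E\,d^\bullet$ on inputs of length $s^{O(1)}$. In these inputs, each object has either one possible type, or the two types occurring in a factor of $P$.*

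*Proof.* Let $z^t$ be the required monomial, of degree $m$, and let $\omega=\exp(2\pi\mathrm i/(q\lambda))$. Replace each variable by its $\lambda$-th power. Since $z_i^\lambda-\zeta^rz_j^\lambda=\prod_{l=0}^{\lambda-1}(z_i-\omega^{r+lq}z_j)$ and $-1$ is a power of $\omega$, we obtain

$$P(z^\lambda)=\prod_{p=1}^{m\lambda}(z_{i_p}+\omega^{r_p}z_{j_p}),\qquad0\le r_p<q\lambda.\tag{5}$$

Take $\mu=2m\lambda$. For positive integers $\tau,u_1,\dots,u_\ell$, write $u^{(i)}=\prod_{j:\,i\in\mathcal B_j}u_j$. Build an instance with objects of fixed type counted by $a-\lambda t$, and one further object for each $p$. This object has type $i_p$ or $j_p$, with probabilities proportional to $u^{(i_p)}$ and $\tau^{r_p}u^{(j_p)}$. Because the two types are adjacent, this is realized by one focal set in one clustering and two focal sets in the other. Build a second instance from $a'$ in the same way.

Multiply the difference of the two expectations by the product of the normalizing constants. The result is the polynomial

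$$F(\tau,u)=\sum_v\big[d^\bullet(a'+v-\lambda t)-d^\bullet(a+v-\lambda t)\big]\cdot\prod_ju_j^{v(\mathcal B_j)}\cdot[z^v]\prod_p(z_{i_p}+\tau^{r_p}z_{j_p}),$$

where $v$ ranges over the count vectors of the $m\lambda$ further objects.

Extract the coefficient of $\prod_ju_j^{\lambda t(\mathcal B_j)}$. This keeps the terms in which $e=v-\lambda t$ sums to zero on every $\mathcal B_j$. Then set $\tau=\omega$. By (5), only terms with $v\in\lambda\mathbb Z^{\mathcal T}$ survive. All remaining vectors $e$ are admissible, so by (4) the result is $J\cdot[z^t]P$.

The degree of $F$ in each variable is at most $\Delta=mq\lambda^2$, so we can interpolate it on $\{1,\dots,\Delta+1\}^{\ell+1}$. The absolute values of the coefficients of each univariate Lagrange polynomial sum to at most $(\Delta+2)!$. Interpolation, extraction and evaluation at $\omega$ therefore amplify errors by at most $((\Delta+1)(\Delta+2)!)^{\ell+1}$. This factor, the product of the normalizing constants and $1/|J|$ are all at most $2^{s^{O(1)}}$. Hence $s^{O(1)}$ bits per oracle answer suffice. □

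**Lemma 4.2.** *Fix $k$, $c$ and a detector. Let $H$ be a graph on $\mathcal T$, without isolated vertices, whose edges join adjacent types. Assume that any two edges with a common endpoint lie on a common cycle of length three or four.*

*Suppose that $\mathbb E\,d^\bullet$ can be computed in time $O(N^g)$ on inputs where each object has one possible type, or two types joined in $H$. Then $\mathrm{CSP}(H)$ can be decided in time $O(\nu^{\gamma(g+\ell+1)})$, where $\gamma$ is an absolute constant.*

*Proof.* Number the values of the instance $1,\dots,\nu$. Put $K=4\nu^4+1$, $q=2K^4$ and

$$\chi(v)=v+Kv^2+K^2v^3+K^3v^4 .$$

A sum of at most four codes $\chi(v)$ is less than $q$, and its digits in base $K$ are the first four power sums of the values. By Newton's identities, a sum of three codes, or of four codes, determines the multiset of values.

Orient the edges of $H$, and let $\Delta_{ij}=\{\chi(u)-\chi(v):(u,v)\in E_{ij}\}\subseteq\mathbb Z_q$. We claim that the instance is satisfiable if and only if some $\theta\in\mathbb Z_q^{\mathcal T}$ satisfies

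$$\theta_i-\theta_j\in\Delta_{ij}\quad\text{for every edge }ij.\tag{6}$$

The codes of a solution satisfy (6). Conversely, given $\theta$, choose for each edge a pair in $E_{ij}$ that represents $\theta_i-\theta_j$. Around a cycle of length three or four, the differences sum to zero. Thus the multiset of values chosen at the starts of the traversed edges equals the multiset chosen at their ends. Since the domains are disjoint, consecutive edges choose the same value at their common vertex. By the assumption on $H$, all edges at any vertex agree, and we have a solution.

Now let

$$P(z)=\prod_{ij}\ \prod_{r\notin\Delta_{ij}}(z_i-\zeta^rz_j)(z_j-\zeta^{-r}z_i).$$

With $D=|\mathcal T|$, this polynomial has $m\le qD^2$ factors. If $|z_i|=|z_j|=1$, the displayed pair of factors equals $z_iz_j|z_i-\zeta^rz_j|^2$. Let $z^{t^0}$ be the product of all these monomials $z_iz_j$. Averaging $z^{-t^0}P(z)$ over the points $z_i=\zeta^{\theta_i}$ gives

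$$\sum_{t\equiv t^0\ (\mathrm{mod}\ q)}[z^t]P=q^{-D}\sum_\theta\ \prod_{ij}\ \prod_{r\notin\Delta_{ij}}\big|\zeta^{\theta_i-\theta_j}-\zeta^r\big|^2 .$$

The right side is zero if (6) has no solution. Otherwise it is at least $q^{-D-m}$, because distinct $q$-th roots of unity are more than $1/q$ apart.

The left side has at most $(D^2+1)^D$ terms, a number independent of $\nu$. We compute each of them to $O((D+m)\log q)$ bits by Lemma 4.1. Since $q=O(\nu^{16})$, the time bound follows. □

It remains to find detectors in which $|\mathcal T|$ is as large as possible and $\ell$ is much smaller.

### 4.2. Comparison with a Hard Clustering

For an ordering $\pi$ of $[k]$, let $S_t=\{\pi(1),\dots,\pi(t)\}$. The *greedy clustering* of $\pi$ places each object in the last cluster of its focal set. Its vector of cluster sizes maximizes every linear function whose weights are nondecreasing along $\pi$. Applying this to gradients gives two facts about differentiable functions on the convex hull of the attainable size vectors.

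- **(G1)** A convex function attains its maximum at a greedy vector.
- **(G2)** A concave function attains its maximum at the greedy vector of $\pi$ if its gradient there is nondecreasing along $\pi$.

Let $\mathcal A_k=\{A\subseteq[k]:k\in A\}$. A vector $e\in\mathbb Z^{\mathcal A_k}$ is *balanced* if $\sum_{|A|=t}e_A=0$ for every $t$. For any vector $e$ indexed by sets, and positive integers $\delta_1,\dots,\delta_{k-1}$, put

$$\hat e(S)=\sum_{A\subseteq S}e_A,\qquad W_e(\pi)=\sum_{t<k}\delta_t\,\hat e(S_t).$$

**Lemma 4.3.** *If $e\in\mathbb Z^{\mathcal A_k}$ is balanced and nonzero, then $W_e$ takes both positive and negative values on the orderings that start with $k$.*

*Proof.* Choose such an ordering uniformly. For $A\in\mathcal A_k$, the probability that $A\subseteq S_t$ depends only on $|A|$ and $t$. Hence each $\hat e(S_t)$ has mean zero, and so does $W_e$. It suffices to show that $W_e$ does not vanish on all these orderings.

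Suppose that it does. Two sets $S,S'\in\mathcal A_k$ of size $t$ with $|S\cap S'|=t-1$ occur in two such orderings that differ only by swapping positions $t$ and $t+1$. This swap changes only $S_t$, so $\hat e(S)=\hat e(S')$. It follows that $\hat e$ is constant on the sets of each size in $\mathcal A_k$. Having mean zero, it vanishes on $\mathcal A_k$. But an inclusion-minimal $A$ with $e_A\ne0$ has $\hat e(A)\ne0$. □

**Theorem 4.1.** *Let $k\ge3$. Against a ground truth with $c$ classes, there is a detector with $\mathcal T=\{(A,\{1\}):A\in\mathcal A_k\}$, $\ell=k$ and $\lambda=2^k$ in each of the following cases:*

1. *$d^l$ for the Rand distance, with any $c\ge1$;*
2. *$d^l$ for VI, with any $c\ge1$;*
3. *$d^u$ for the Rand distance, with any $c\ge3$.*

*Proof.* The sets $\mathcal B_j$ group the types by $|A|$, so admissible vectors are balanced. Put $L=16(\mu+c+2)^2$.

In $a$, class 1 has $L$ objects with focal set $A$ for every nonempty $A\subseteq[k]$. In case 3, so do classes 2 and 3. Every remaining class has one object with focal set $\{i\}$ for each $i$. To obtain $a'$, change the focal set of one object of class 1 from $[k-1]$ to $[k]$. Thus $a'=a+f$, where $f=\mathbf 1_{[k]}-\mathbf 1_{[k-1]}$ and $\mathbf 1_A$ is the unit vector indexed by $A$.

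Let $e$ be admissible and let $e^*\in\{e,e+f\}$. For the count vector $a+e^*$, the greedy clustering of $\pi$ puts $w_t+\eta_t$ objects of class 1 in cluster $\pi(t)$, where

$$w_t=L2^{t-1},\qquad\eta_t=\hat e^*(S_t)-\hat e^*(S_{t-1}).$$

Here $\sum_t\eta_t=0$ and $\|\eta\|_1\le\mu+2$. We show that in each case

$$Z\,d^\bullet(a+e^*)=\text{const}\pm\max_\pi\Psi(\eta),\qquad\big|\Psi(\eta)+\sigma W_{e^*}(\pi)\big|\le\sigma/4,\tag{7}$$

for a function $\Psi$ with $\Psi(0)=0$. The constant, the sign and $\Psi$ do not depend on $e^*$. For the Rand distance we take $\sigma=L$ and $\delta_t=2^t$. For VI we take $\sigma=\ln2$ and $\delta_t=1$.

*Cases 1 and 2.* Let $y$ be the size vector of class 1. By (2), $Zd=\text{const}-\sum_i\phi(y_i)$, where $\phi(u)=2h(u)-h(u+c-1)$. For both measures $\phi''>0$ on $(0,\infty)$, and all $y_i$ are positive. By (G1), the first part of (7) holds with

$$\Psi(\eta)=\sum_t\big(\phi(w_t+\eta_t)-\phi(w_t)\big).$$

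For the Rand distance, $\Psi=2\langle w,\eta\rangle+|\eta|^2$. Summation by parts gives $2\langle w,\eta\rangle=-LW_{e^*}(\pi)$, and $|\eta|^2\le L/4$.

For VI, $\phi'(u)=1+\ln u-\ln(1+(c-1)/u)$. Between $w_t$ and $w_t+\eta_t$, this differs from $1+\ln w_t$ by at most $2(\mu+c+2)/L$. So $\Psi$ is within $1/8<\sigma/4$ of $\sum_t(1+\ln w_t)\eta_t=-\sigma W_{e^*}(\pi)$.

*Case 3.* Let $y,y',y''$ be the size vectors of classes 1, 2 and 3. By (2),

$$n^2d=\text{const}+2\langle y,y'+y''\rangle-|y|^2-|y'-y''|^2 .$$

Let $w^\pi$ be the vector with entry $w_t$ at cluster $\pi(t)$. For fixed $y$, an optimal choice is $y'=y''=w^\pi$, where $\pi$ sorts $y$ in nondecreasing order. We must therefore maximize $4\langle y,w^\pi\rangle-|y|^2$ over $\pi$ and $y$.

For fixed $\pi$, this function of $y$ is concave. Its gradient at the greedy vector of $\pi$ has entries $2(w_t-\eta_t)$, which increase with $t$ because $w_{t+1}-w_t\ge L>\|\eta\|_1$. By (G2), its maximum is $3|w|^2+\Psi(\eta)$ with $\Psi=2\langle w,\eta\rangle-|\eta|^2$. This gives (7) as in case 1.

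*The detector property.* If $\pi$ does not end with $k$, then $\hat f(S_t)=0$ for all $t$. So $\Psi$ has the same value for $e$ and $e+f$.

If $\pi$ ends with $k$, then $\hat e(S_t)=0$ for all $t$. So the two values are $0$ and $\epsilon=\Psi(0,\dots,0,-1,1)$, whatever $e$ is. By (7),

$$\tfrac34\sigma\le\epsilon\le(2^{k-1}+\tfrac14)\sigma .$$

If $e=0$, the two maxima in (7) are therefore $0$ and $\epsilon$, and $|J|=\epsilon/Z\ge1/(2n^2)$.

If $e\ne0$, the values of $W_e$ are multiples of $\lambda$. By Lemma 4.3, some ordering starting with $k$ has $W_e\le-2^k$, and hence $\Psi\ge(2^k-\frac14)\sigma>\epsilon$. Both maxima are then attained among the orderings not ending with $k$, so they are equal. □

**Example 4.2.** Consider case 1 with $k=3$. A balanced vector has $e_{\{1,3\}}=s$, $e_{\{2,3\}}=-s$ and no other nonzero entry. The maximum in (7) is $4L|s|+2s^2$ for $a+e$, and $\max\{4L|s|+2s^2,\,4L+2\}$ for $a'+e$. For integer $s$, these differ exactly when $s=0$.

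### 4.3. Comparison of Two Evidential Clusterings

We now use a few auxiliary clusters to force both clusterings to be greedy.

**Theorem 4.2.** *Let $k\ge6$ and take the Rand distance. Put $\kappa=k-1$ for $d^l$ and $\kappa=k-3$ for $d^u$. In both cases there is a detector with $\mathcal T=\mathcal A_\kappa\times\mathcal A_\kappa$, $\ell=\kappa2^\kappa$ and $\lambda=4^\kappa$.*

*Proof.* Put $\varsigma=-1$ for $d^l$ and $\varsigma=1$ for $d^u$. Call the $p=k-\kappa$ clusters outside $[\kappa]$ *auxiliary*. The sets $\mathcal B_j$ are the sets $\{A\}\times\{B\in\mathcal A_\kappa:|B|=t\}$ and their transposes. Thus every row and column of an admissible matrix $e$ is balanced.

Put $L=8(\mu+2)^2$ and $\rho=L(2^\kappa-1)^2$. The count vector $a$ has two kinds of objects.

- *Inner objects:* $L$ of type $(A,B)$ for all nonempty $A,B\subseteq[\kappa]$. There are $\rho$ in total.
- *Outer objects:* $\rho^2$ of each of the types $(A,\{o\})$ and $(\{o\},A)$, for all nonempty $A\subseteq[\kappa]$ and all auxiliary $o$.

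Let $a'=a-\varsigma f\otimes f$, where $f=\mathbf 1_{[\kappa]}-\mathbf 1_{[\kappa-1]}$. Fix an admissible $e$, and consider either $a+e$ or $a'+e$.

*Outer objects.* Let $T$ be the contingency table of the inner objects, with row sums $r$ and column sums $r'$. Let $y^o$ be the size vector, in the first clustering, of the objects of types $(A,\{o\})$. By (2), $n^2d$ is the sum of a constant, the term $-2|T|^2$, the expression

$$\Big|r+\sum_oy^o\Big|^2-2\sum_o|y^o|^2,\tag{8}$$

and the analogous expression for $r'$. The greedy value of $y^o$ is the vector $w^\pi$ with entry $\rho^22^{t-1}$ at $\pi(t)$. Its norm does not depend on $\pi$.

If $p=1$, expression (8) is concave in $y^o$. By (G1), it is minimized at some $w^\pi$.

If $p=3$, let $\bar y$ be the mean of the three vectors $y^o$. Then (8) is at most $|r|^2+6\langle r,\bar y\rangle+3|\bar y|^2$, with equality when they coincide. By (G1), it is maximized by taking all three equal to some $w^\pi$.

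In both cases,

$$\varsigma n^2d^\bullet=\text{const}+\max_{\pi,\pi',T}\ \varsigma\Big[2p\langle r,w^\pi\rangle+2p\langle r',w^{\pi'}\rangle+Q(T)\Big],\tag{9}$$

where $Q(T)=|r|^2+|r'|^2-2|T|^2$.

*Inner objects.* The quantity $Q(T)$ counts the ordered pairs of inner objects on which the two clusterings disagree, so $0\le Q(T)\le\rho^2$. Distinct entries of $w^\pi$ differ by at least $\rho^2$. For fixed $\pi,\pi'$, any assignment that does not optimize the linear terms in (9) thus loses at least $2\rho^2$ in them, and cannot be optimal. So the inner objects are assigned greedily along $\pi,\pi'$ if $\varsigma=1$, and along the reversed orderings if $\varsigma=-1$. In the latter case, rename the reversed orderings $\pi,\pi'$.

Indexed by positions, the greedy table is $T_{st}=L2^{s+t-2}+\eta_{st}$, where $\eta$ is the contribution of $e$ or of $e-\varsigma f\otimes f$. Both matrices have zero row and column sums, and hence so does $\eta$. Therefore the only term of (9) that varies is $|T|^2$, and

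$$\varsigma n^2d^\bullet=\text{const}+\max_{\pi,\pi'}\Psi(\eta),\qquad\Psi(\eta)=-\varsigma L\sum_{s,t}2^{s+t}\eta_{st}-2\varsigma|\eta|^2 .$$

*The detector property.* Unless both orderings end with $\kappa$, the matrix $f\otimes f$ contributes nothing to $\eta$. If both do, then $e$ contributes nothing. The values of $\Psi$ for $a+e$ and $a'+e$ are then $0$ and $\epsilon=L4^{\kappa-1}-8\varsigma$. For $e=0$, this gives $|J|=\epsilon/n^2$.

Let $e\ne0$, and use Lemma 4.3 on $[\kappa]$ with $\delta_t=2^t$. For an ordering $\pi'$, define $e'_A=W_{e_{A,\cdot}}(\pi')$. Two summations by parts show that the contribution $\eta$ of $e$ satisfies

$$\sum_{s,t}2^{s+t}\eta_{st}=W_{e'}(\pi).$$

Some row of $e$ is nonzero, so we can choose $\pi'$ starting with $\kappa$ such that $e'\ne0$. The vector $e'$ is an integer combination of the columns of $e$. It is therefore balanced, and its entries are multiples of $\lambda$.

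A second application of the lemma gives $\pi$ starting with $\kappa$ such that $-\varsigma W_{e'}(\pi)\ge\lambda$. For this pair of orderings, $\Psi\ge L4^\kappa-2\mu^2>\epsilon$. Hence the maxima for $a+e$ and $a'+e$ are equal. □

## 5. Complexity of the Interval Representation

We can now match the algorithms of Section 3.

**Theorem 5.1.** *Assume ETH. As $k\to\infty$ with $c$ fixed, the exponents for the Rand distance are as follows.*

| Comparison | $\underline{\mathbb E}(d_M)$ | $\overline{\mathbb E}(d_M)$ |
|---|---|---|
| Two evidential clusterings | $\Theta(4^k)$ | $\Theta(4^k)$ |
| Evidential clustering and ground truth, $c\ge3$ | $\Theta(2^k)$ | $\Theta(2^k)$ |
| Evidential clustering and ground truth, $c\le2$ | $\Theta(2^k)$ | $\Theta(k)$ |

*For VI, computing $b$ bits of the lower expectation against a ground truth has exponent $\Theta(2^k)$ for every fixed $c$. All lower bounds hold when each mass function has at most two focal sets.*

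*Proof.* The upper bounds are Proposition 3.1 and Theorem 3.1. For the lower bounds, suppose that the problem can be solved in time $O(N^g)$.

For two evidential clusterings, use Theorem 4.2 and let $H$ join all adjacent types. This is the $r\times r$ rook's graph, with $r=2^{\kappa-1}\ge2^{k-4}$. Two edges with a common endpoint lie on a triangle within a row or column, or on a rectangle. Lemmas 4.2 and A.1 give

$$\gamma(g+k2^k+1)\ge\alpha4^{k-4},$$

so $g=\Omega(4^k)$.

Against a ground truth, all types of our detectors are pairwise adjacent, and we take $H$ complete. The same two lemmas give $g+\ell+1=\Omega(|\mathcal T|)$. In the three cases of Theorem 4.1, $|\mathcal T|=2^{k-1}$ and $\ell=k$, so $g=\Omega(2^k)$. For the remaining entry, Example 4.1 has $|\mathcal T|=k-1$ and $\ell=0$, so $g=\Omega(k)$. □

It is suggested in [2] that the difficulty comes from ambiguity. For a fixed number of clusters, Proposition 3.1 and Theorem 5.1 refine this explanation. Ambiguity alone and conflict alone each give exponent $O(k^2)$, while together they give exponent $\Theta(4^k)$ under ETH.

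Most of this difficulty is already present when focal sets are nested.

**Corollary 5.1.** *Assume ETH and fix $c$. In each case of Theorem 4.1, the exponent is $\Omega(2^k/k)$ even for possibilistic clusterings, represented by (1).*

*Proof.* Let $H$ join two sets of $\mathcal A_k$ when one contains the other. The inputs in Lemma 4.2 are then possibilistic.

The vertices $\{k\}$ and $[k]$ are joined to all others. Consider two edges $AB$ and $BC$. If $A$ or $C$ is one of these two vertices, the edges lie on a triangle. Otherwise one of the two vertices completes a cycle of length four. So Lemma 4.2 applies, and Lemma A.2 gives $g+k+1=\Omega(2^k/k)$. □

We finally let $k$ be part of the input.

**Corollary 5.2.** *The following problems are #P-hard under polynomial-time Turing reductions:*

1. *computing either expectation of the Rand distance against a ground truth with any fixed number of classes, when only one object is ambiguous;*
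2. *computing the expectation in any case of Theorem 4.1, with $c$ fixed, when $k\le\log_2n$.*

*Proof.* Counting the Eulerian orientations of a graph with even degrees is #P-hard [15]. For a graph with $D$ vertices, their number is the coefficient of $\prod_iz_i^{\deg(i)/2}$ in $\prod_{ij}(z_i+z_j)$, where the product is over the edges. Lemma 4.1, with $q=2$ and $b=2$, recovers this integer in polynomial time whenever $\ell=0$ and $k,\lambda$ are polynomial in $D$.

For the first claim, use Example 4.1 with $k=D+1$.

For the second, choose the least $k\ge3$ such that $\mathcal A_k$ contains $D$ sets of the same size, and restrict the detector of Theorem 4.1 to them. The condition $e(\mathcal T)=0$ now implies that $e$ is balanced, so we may take $\ell=0$. Moreover, $\lambda=2^k$ is polynomial in $D$, and the instances have $n\ge2^k$. □

These lower bounds depend on the demand for high precision. For the Rand distance, one can combine Algorithm 2 of [2] with the rough case of Proposition 3.1. By [2, Proposition 4.3], this gives additive error $\varepsilon$, with probability at least $2/3$, in time $N^{O(k^2)}\varepsilon^{-2}$. Theorem 5.1 gives the cost of requiring instead a deterministic algorithm whose time is polynomial in $\log(1/\varepsilon)$.

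## 6. Conclusion

Under ETH, we have determined up to constant factors the exponents of the lower and upper expected Rand distance, both between two evidential clusterings and against a ground truth with a fixed number of classes. Keeping one counter per type is optimal in this sense, except for the upper expectation with at most two classes. We have also shown that the polynomial algorithm for fuzzy clusterings does not survive a single ambiguous object, unless $\mathrm{FP}=\#\mathrm P$.

Three questions remain open: 1) whether the exponent against a ground truth is $\Theta(c2^k)$ when $c$ grows with $k$; 2) what the exponents are for the upper expectation of VI and for the partition distance; 3) whether the factor $1/k$ in Corollary 5.1 can be removed.

## A. Constraint Satisfaction

The $r\times r$ *rook's graph* joins two cells of an $r\times r$ array when they share a row or a column. The next lemma is an instance of the grouping and routing method of [14, 5].

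**Lemma A.1.** *Under ETH there is $\alpha>0$ such that, for every sufficiently large $r$ and every fixed graph $H$ containing the $r\times r$ rook's graph, $\mathrm{CSP}(H)$ cannot be decided in time $O(\nu^{\alpha r^2})$. This applies to the complete graph on $D$ vertices, with $r=\lfloor\sqrt D\rfloor$.*

*Proof.* Extra vertices and edges can be given trivial domains and relations, so let $H$ be the rook's graph. Under ETH there is $\beta>0$ such that 3-colorability of graphs with $p$ vertices and maximum degree four cannot be decided in time $O(2^{\beta p})$ [5, Theorem 3.1].

Take such a graph with $p\ge r$. Assign a row $i(v)$ to each vertex, with at most $2p/r$ vertices per row. Then process the vertices in turn. For each $v$, choose a column $j(v)$, and insert each $u$ in the closed neighborhood of $v$ into the cell $(i(u),j(v))$.

A row receives at most $10p/r$ insertions in total. Call a cell *full* if it has received more than $50p/r^2$. Each row has fewer than $r/5$ full cells, and each step involves at most five rows. So $j(v)$ can always be chosen to avoid full cells. Every cell ends with at most $50p/r^2+5$ vertices.

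The domain of a cell consists of the proper 3-colorings of its vertices. Two cells in a common row or column must agree on shared vertices and give different colors to adjacent vertices. A proper coloring of the graph gives a solution.

Conversely, all copies of $u$ lie in row $i(u)$, so a solution gives $u$ a single color. For an edge $uv$, column $j(v)$ contains a copy of each endpoint, so their colors differ.

We have $\nu=O(3^{50p/r^2})$, and the instance is built in time $\nu^2p^{O(1)}$. With $\alpha=\beta/100$ and $r$ large, an $O(\nu^{\alpha r^2})$ algorithm would decide 3-colorability in time $O(2^{\beta p})$. □

**Lemma A.2.** *Let $H$ be the comparability graph of $\mathcal A_k$ under inclusion. Under ETH there is $\alpha'>0$ such that, for all sufficiently large $k$, $\mathrm{CSP}(H)$ cannot be decided in time $O(\nu^{\alpha'2^k/k})$.*

*Proof.* We use Marx's theorem [14], in the form of [4, Theorem 2.7]. Under ETH there is $\alpha''>0$ such that, for every fixed graph $H$ of treewidth $w\ge2$, $\mathrm{CSP}(H)$ has no $O(\nu^{\alpha''w/\log w})$ algorithm. It thus suffices to prove $w+1\ge D/12$, where $D=2^{k-1}$.

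One can delete at most $w+1$ vertices and split the rest into two sets $\mathcal F,\mathcal G$, each of size at most $2D/3$, with no edge between them [7, Lemma 7.20]. Seymour's inequality [17] states that two mutually incomparable families in a Boolean lattice with $D$ elements satisfy $\sqrt{|\mathcal F|}+\sqrt{|\mathcal G|}\le\sqrt D$. If $w+1<D/12$, both families have more than $D/4$ elements, which contradicts this inequality. □
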